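\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\good}{\textsc{good}}
\newcommand{\bad}{\textsc{bad}}

\title{One Realizable Weight Function Suffices for Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a function class must represent for policy optimization to be tractable in an arbitrary MDP, when the learner can start rollouts from the data distribution. Our results are:\\
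(1) An algorithm, RWL, that competes with a policy whenever the class contains the marginalized importance weight of \emph{that one policy}. It needs no value-function class, completeness condition, gap, or coverage of other policies. Its error is at most the horizon times the Rademacher complexity of the class. It is oracle-efficient, and for linear classes it is a perceptron.\\
(2) A matching lower bound. For large finite classes $\Wcal$, weights bounded by $C$ and horizon $H$, the minimax number of rollouts is $\Theta(CH^2\log|\Wcal|/\epsilon^2)$. The dependence on approximation error is also tight, up to a logarithm.\\
(3) Exponential lower bounds showing that both ingredients matter. The optimal policy and Q-function together cannot replace the weight. Without the rollouts, all three together do not suffice.
\end{abstract}

\section{Introduction}
Marginalized importance sampling \citep{liu2018} evaluates a policy through the ratio of its occupancy to the data distribution. \citet{uehara2020} showed that this approach needs little from function approximation. If one class contains the ratio and another contains the Q-function, their estimators MWL and MQL succeed, and neither class has to be closed under Bellman updates. \citet{laan2026} have since evaluated policies with the ratio class alone.

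Evaluation is usually a means of finding a good policy, and for that task the known assumptions are heavier. Some require a value function, a greedy policy or a ratio to be representable for \emph{every} policy the algorithm might try. Others require two functions together with an action gap or a regularized objective, or coverage of all policies. Yet good behavior can be simple in a system where bad behavior is very complicated. We would like to model only the former.

We show that one function is enough, provided the learner may take control at a state drawn from the data distribution. This is the access model of \citet{kakade2002}. It is available in ordinary online RL whenever the behavior policy can be run. The paper contributes the following.
\begin{itemize}
\item (Section~\ref{sec:rwl}) An algorithm whose only assumption on function approximation is that the weight of the comparator policy is realizable. It reduces policy optimization to prediction on i.i.d.\ inputs. As a corollary, planning with a linearly realizable optimal \emph{occupancy} takes polynomially many samples. With a linearly realizable optimal \emph{Q-function} it can take exponentially many \citep{weisz2021}.
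\item (Section~\ref{sec:opt}) A proof that the algorithm is minimax optimal, jointly in horizon, coverage, class size and accuracy.
\item (Section~\ref{sec:nec}) Lower bounds showing that policies and Q-functions cannot substitute for the weight, and that logged data cannot substitute for the rollouts.
\end{itemize}

\section{Preliminaries}
We work in a discounted MDP with state-action space $\Xcal=\mathcal S\times\Acal$, rewards in $[0,1]$, initial distribution $d_0$ and discount factor $\gamma$. Let $H=1/(1-\gamma)$. Spaces are standard Borel and all functions are measurable. A policy $\pi$ has normalized return and normalized occupancy
\[
R_\pi=(1-\gamma)\E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\Big],\qquad d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(s_t,a_t).
\]
For stationary $\pi$ we write $Q^\pi,V^\pi\in[0,H]$ for its value functions and $A^\pi=Q^\pi-V^\pi$ for its advantage. We abbreviate $\E_{a\sim\pi(s)}[f(s,a)]$ to $f(s,\pi)$.

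\paragraph{Weights} The data distribution $\mu$ on $\Xcal$ draws a state from an arbitrary distribution and an action from a known policy $\pi_b$. The \emph{weight} of $\pi$ is $w_\pi=\mathrm d d_\pi/\mathrm d\mu$, when it exists. The approximation error of a function $w$ is
\[
\err(w,\pi)=\|d_\pi-w\mu\|_1 .
\]
This equals $\E_\mu|w-w_\pi|$ when $w_\pi$ exists. In general it also counts the mass of $d_\pi$ that $\mu$ misses. The Rademacher complexity of a class is $\Rad_n(\Wcal)=\E\sup_{w\in\Wcal}\frac1n\sum_{i\le n}\sigma_iw(\tilde x_i)$, with independent fair signs $\sigma_i$ and independent $\tilde x_i\sim\mu$.

\paragraph{On the access model} In a \emph{takeover}, the learner is placed at a state drawn from $\mu$ and acts from there, observing states and rewards. It cannot return to a state of its choice. An \emph{ordinary episode} starts from $d_0$ instead. If $\mu=d_{\pi_b}$, a takeover is an ordinary episode in which we run $\pi_b$ for a geometric number of steps and then switch. Takeovers are also available when a simulator can be started from logged states.

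\section{Overview of Policy Optimization Methods}
\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
 & Access & Must be representable & Coverage of\\\hline
\citet{xie2020} & logs & $Q^*$, and $w_\pi$ for all candidate $\pi$ & all candidates\\
\citet{jiang2020} & logs & $w_{\pi^*}$, and $Q^\pi$ for all candidate $\pi$ & $\pi^*$\\
\citet{chen2022} & logs & $w_{\pi^*}$ and $Q^*$, with a gap & $\pi^*$\\
\citet{zhan2022} & logs & regularized weight and value & regularized optimum\\
\citet{amortila2024} & online & $Q^*$, and ratios of all policy pairs & all candidates\\
CPI, PSDP, NPG & takeovers & greedy policy or value of each iterate & $\pi^*$\\\hline
RWL (Sec.~\ref{sec:rwl}) & takeovers & $w_{\pi^*}$ & $\pi^*$
\end{tabular}
\caption{Assumptions of some methods. In the online row the covering distribution only has to exist.}\label{tab}
\end{table}

\paragraph{Policy Search} Conservative policy iteration \citep{kakade2002}, PSDP \citep{bagnell2003} and natural policy gradient \citep{agarwal2021} use takeovers and need coverage of only the comparator. Their guarantees require the class to represent an improvement step at every iterate (Table~\ref{tab}). Containing a good policy is not enough \citep{krish2025}, and neither is containing an optimal one \citep{li2026}. \citet{huang2026} study related resets with a pretrained model as the reference policy.

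\paragraph{Value-Based Methods} Realizability of $Q^*$ and bounded weights do not suffice offline \citep{foster2022}. The positive results with $Q^*$ alone need a stronger coverage condition \citep{xie2021}, or coverability of all policies and the ability to revisit states \citep{mhammedi2024}.

\paragraph{Marginalized Importance Sampling} The first five rows of Table~\ref{tab} extend the two-class approach of \citet{uehara2020} to optimization. Each keeps a value-function class and adds a further requirement.

\section{Rollout Weight Learning (RWL)}\label{sec:rwl}
Suppose $\Wcal$ contains the weight of a good policy. The other members may be unrelated to any policy, so their estimates $\E_\mu[w\cdot r]$ can be arbitrarily optimistic. MWL rejects such impostors with a class of value functions. We have no such class, and we cannot afford to run the candidates one at a time.

\paragraph{Derivation} A bounded function $u\ge0$ induces the policy
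\[
\pi_u(\mathrm da|s)=\frac{u(s,a)\,\pi_b(\mathrm da|s)}{u(s,\pi_b)},
\]
with $\pi_u=\pi_b$ where the denominator vanishes. We use the advantage function of $\pi_u$ as the only discriminator.\footnote{Proofs are collected in the appendices.}

\begin{lemma}\label{lem:id}
For every bounded $u\ge0$ and every policy $\pi$,
\[
\E_\mu[u\,A^{\pi_u}]=0,\qquad \E_{d_\pi}[A^{\pi_u}]=R_\pi-R_{\pi_u}.
\]
\end{lemma}

The first identity holds whether or not $u$ is a valid weight. So whenever $\pi_u$ is worse than $\pi$, the linear score $w\mapsto\E_\mu[wA^{\pi_u}]$ is higher at $w_\pi$ than at $u$. A single rollout of $\pi_u$ estimates this score for all candidates at once. RWL repeats the following for $t=1,\dots,n$.
\begin{enumerate}
\item Choose a bounded $u_t\ge0$ using the earlier rounds, and set $\pi_t=\pi_{u_t}$.
\item Begin a takeover at $s\sim\mu$. Draw $a\sim\pi_b(s)$ and a fair sign $c$. Play $a$ first if $c=1$, and an action from $\pi_t$ if $c=-1$. Continue with $\pi_t$, stopping after each reward with probability $1-\gamma$.
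\item Draw $G\in\{0,1\}$ with mean equal to the last reward. Record $x_t=(s,a)$ and $y_t=c(2G-1)$.
\end{enumerate}
The output $\hat\pi$ is drawn uniformly from $\pi_1,\dots,\pi_n$. Each takeover lasts $H$ steps on average. Let $\E_t$ condition on everything up to the end of step 1 of round $t$.

\begin{lemma}\label{lem:red}
However $u_t$ is chosen, $\E_t[y_tu_t(x_t)]=0$. For every policy $\pi$ and every $w\in L^1(\mu)$,
\[
R_\pi-R_{\pi_t}\le H\big(\E_t[y_tw(x_t)]+\err(w,\pi)\big),
\]
with equality when $w=w_\pi$.
\end{lemma}

It remains to choose $u_t$ so that no $w\in\Wcal$ accumulates a large correlation with the labels. The labels depend on our own past choices, but the inputs $x_t$ are i.i.d. Define
\begin{equation}\label{eq:pred}
\Gamma_t(x,y)=\E_{\sigma,\tilde x}\sup_{w\in\Wcal}\Big\{\sum_{i<t}y_iw(x_i)+yw(x)+\sum_{t<i\le n}\sigma_iw(\tilde x_i)\Big\},\qquad
u_t(x)=\frac{\Gamma_t(x,1)-\Gamma_t(x,-1)}2 .
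\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Wcal$ be a countable\footnote{Countability only serves to make the suprema measurable.} class of functions $\Xcal\to[0,C]$. In every MDP and for every policy $\pi$, RWL with Eq.~\eqref{eq:pred} satisfies
\[
R_\pi-\E[R_{\hat\pi}]\le H\Big(\Rad_n(\Wcal)+\inf_{w\in\conv(\Wcal)}\err(w,\pi)\Big).
\]
If the expectation in Eq.~\eqref{eq:pred} is replaced by an average over $M$ draws of $(\sigma,\tilde x)$, fresh in each round, the bound increases by at most $HC/(2\sqrt M)$.
\end{theorem}

We make three remarks.
\begin{enumerate}
\item The bound involves one policy. Nothing is assumed about its value function, about the dynamics, or about the occupancy of any other policy, including those that RWL runs. The comparator need not be optimal.
\item The algorithm is oracle-efficient. It uses $\Wcal$ only through an oracle that maximizes $\sum_iy_iw(x_i)$ on a signed sample. With finitely many actions, one decision costs $2M|\Acal|$ calls. The points $\tilde x_i$ are unlabeled draws from $\mu$, at most $Mn^2$ in total.
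\item Since $w_\pi(s,a)$ is a ratio of state distributions times $\pi(a|s)/\pi_b(a|s)$ for stationary $\pi$, we can build $\Wcal$ from a policy class and a class of state weights. Thus one additional function of the state overcomes the lower bounds for policy search cited above.
\end{enumerate}

\begin{example}[An unknown abstraction]
\citet{uehara2020} observe that a state abstraction can make the weights simple. Here the abstraction may be unknown. As in \citet{efroni2022}, let the state consist of a controlled part with $m$ values and an independent, uncontrolled chain, which we take to be stationary. The controlled part is $\varphi^*(s)$ for an unknown $\varphi^*$ in a finite class $\Phi$. Suppose $\pi_b$ and $\pi$ depend only on that part, and $w_\pi\le C$. Both occupancies factorize, so $w_\pi$ is a function of $(\varphi^*(s),a)$. It lies in the convex hull of the functions $g(\varphi(s),a)$ with $\varphi\in\Phi$ and $g$ valued in $\{0,C\}$. By Massart's finite class lemma, the error of RWL is at most $HC\sqrt{2(m|\Acal|+\log|\Phi|)/n}$. Rewards may depend arbitrarily on the uncontrolled part, so no small class need contain any value function.
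\end{example}

\subsection{Case Studies}
For finite classes, multiplicative updates give a bound that holds with high probability.

\begin{theorem}[Finite class]\label{thm:fin}
Let $\Wcal$ be a finite class of functions $\Xcal\to[0,C]$ that contains $w_\pi$. Let $\ell=\log(2|\Wcal|/\delta)$, $n\ge4C\ell$ and $\eta=\sqrt{\ell/(Cn)}$. Run RWL with $u_t=\sum_{w\in\Wcal}w\prod_{i<t}(1+\eta y_iw(x_i))$. With probability at least $1-\delta$,
\[
R_\pi-\frac1n\sum_{t\le n}R_{\pi_t}\le4H\sqrt{C\ell/n}.
\]
\end{theorem}

Next let $\phi$ be a bounded map from $\Xcal$ to a separable Hilbert space. Start from $\alpha_1=0$ and set
\begin{equation}\label{eq:perc}
u_t=\max\{\langle\alpha_t,\phi\rangle,0\},\qquad
\alpha_{t+1}=\begin{cases}\alpha_t&\text{if }y_t=-1\text{ and }\langle\alpha_t,\phi(x_t)\rangle<0,\\ \alpha_t+y_t\phi(x_t)&\text{otherwise.}\end{cases}
\end{equation}
This rule has no tuning parameter, needs no oracle, and can be written with a kernel.

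\begin{theorem}[Linear and RKHS classes]\label{thm:lin}
For every policy $\pi$ and every $\alpha$, RWL with Eq.~\eqref{eq:perc} satisfies
\[
R_\pi-\E[R_{\hat\pi}]\le H\Big(\|\alpha\|\sqrt{\E_\mu\|\phi\|^2/n}+2\,\err(\langle\alpha,\phi\rangle,\pi)\Big).
\]
In particular, if the functions $\langle\alpha,\phi\rangle$ are dense in $L^1(\mu)$, then $\liminf_n\E[R_{\hat\pi}]\ge R_\pi$ whenever $d_\pi\ll\mu$.
\end{theorem}

With a simulator that can start anywhere, we may choose $\mu$ ourselves. No coverage assumption then remains.

\begin{corollary}[Linear occupancy]\label{cor:plan}
Let $\Xcal$ be finite, and let $d_\pi=\langle\alpha,\psi\rangle$ for known features $\psi:\Xcal\to\mathbb R^d$. Put $Z=\sum_x\|\psi(x)\|$, $\mu=\|\psi\|/Z$ and $\phi=\psi/\mu$, with $0/0=0$. Then Eq.~\eqref{eq:perc} gives $R_\pi-\E[R_{\hat\pi}]\le HZ\|\alpha\|/\sqrt n$. After a change of basis that depends only on $\psi$, this is at most $Hd/\sqrt n$.
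\end{corollary}

Given the basis and a sampler for $\mu$, each simulated step takes $O(d|\Acal|)$ operations.

\subsection{Connections to related work}
The ingredients of the upper bounds are known. The second identity in Lemma~\ref{lem:id} is the performance difference lemma \citep{kakade2002}. Primal-dual analyses of the MDP linear program combine the two identities by evaluating the duality gap at the value function of the output policy \citep{cheng2020,jin2020}. Under function approximation, the value class must then account for that function, and realizability of the optimal primal-dual pair does not suffice \citep{bas2020}. \citet{abbasi2014} optimize over linear occupancies without value features, but they use a known model to compute the flow into a state. Eq.~\eqref{eq:pred} is the minimax forecaster with random playouts \citep{cesa2011,rakhlin2012}. The update in Theorem~\ref{thm:fin} is from \citet{cesa2007}, and Eq.~\eqref{eq:perc} is a relative of regret matching \citep{hart2000}.

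What is new, to our knowledge, is the conclusion that rollouts can replace the discriminator class and leave a single realizability assumption, together with the lower bounds that delimit this conclusion.

\section{Minimax Optimality of RWL}\label{sec:opt}
In all lower bounds, the learner knows the function classes and $\pi_b$, and sees the dynamics, $d_0$ and $\mu$ only through samples. It may output any randomized, history-dependent policy. Its \emph{error} on a family of instances is the maximum over the family of $R_{\pi^*}-\E[R_{\hat\pi}]$, where $\pi^*$ is optimal. All instances are finite MDPs.

\begin{theorem}\label{thm:rate}
Let $H\ge32$ and $0<\epsilon\le1/16$. Let $C\ge2$ and $N\ge(CH^2)^4$ be integers. There are a class $\Wcal$ of $N$ functions into $[0,C]$ and a family of instances with $w_{\pi^*}\in\Wcal$ on which every learner that uses
\[
n\le\frac{CH^2\log N}{2\cdot10^5\,\epsilon^2}
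\]
takeovers and ordinary episodes has error at least $\epsilon$.
\end{theorem}

This matches Theorem~\ref{thm:fin} up to an absolute constant. Some lower bound on $N$ is needed, since a few candidates can simply be tried one by one.

\section{Necessity of Weights and of Takeovers}\label{sec:nec}
We first give the learner takeovers, an exact policy class and an exact Q-function class, but only an approximate weight class.

\begin{theorem}\label{thm:approx}
Let $H\ge32$ and $0<\beta\le1/2$, and let $1\le k\le H/10$ be an integer. There are classes $\Pi,\Qcal,\Wcal$ of size at most $2^H$ and a family of two-action instances with
\[
\pi^*\in\Pi,\qquad Q^*\in\Qcal,\qquad w_{\pi^*}\le4,\qquad \min_{w\in\Wcal}\err(w,\pi^*)\le2\beta,
\]
on which every learner that uses $n<2^{k-1}$ takeovers and ordinary episodes has error at least $\frac1{100}\min\{1,H\beta/k\}$.
\end{theorem}

With $\beta=1/2$ and $k=\lfloor H/10\rfloor$, the theorem says that realizing $\pi^*$ and $Q^*$ leaves the problem exponentially hard. With $k$ of order $\log n$, it says that the factor $H$ on the approximation error in Theorem~\ref{thm:main} can be improved by at most $O(\log n)$.

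We next make all three classes exact and remove the takeovers.

\begin{theorem}\label{thm:off}
Let $H\ge32$ and $n\le e^{H/40}/50$. In each setting below, there is a family of two-action instances with $\pi^*\in\Pi$, $Q^*\in\Qcal$, $w_{\pi^*}\in\Wcal$ and $w_{\pi^*}\le4$ on which every learner has error at least $1/100$.
\begin{enumerate}
\item[(a)] The learner has $n$ i.i.d.\ transitions from $\mu$ and $n$ ordinary episodes. The classes have size at most $2^H$.
\item[(b)] The learner has $n$ complete trajectories of the uniform policy $\pi_b$, and $\mu=d_{\pi_b}$. The classes have size at most $4$.
\end{enumerate}
\end{theorem}

RWL solves the instances in (b) with $O(H^2/\epsilon^2)$ ordinary episodes. For a fixed behavior policy, the ability to finish an episode with our own policy is therefore worth an exponential factor. Part (b) also shows that trajectories do not remove the need for an extra condition, such as the gap of \citet{chen2022}. \citet{liu2026} give related offline lower bounds under partial coverage.

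\section{Discussions}
\noindent\textbf{On the duality between weights and Q-functions}~~
\citet{uehara2020} point to a symmetry between MWL and MQL. Theorems~\ref{thm:main} and~\ref{thm:approx} show that it does not carry over to optimization. Informally, all candidate weights can be scored against the value function of one policy, on one fixed distribution. A candidate Q-function may reveal its error only on the states its own greedy policy visits, and those differ from candidate to candidate.

\medskip\noindent\textbf{On the choice of $\mu$}~~
Apart from Corollary~\ref{cor:plan}, we take $\mu$ as given, and RWL does not search for a better one. Also, the distributions in Theorems~\ref{thm:rate} and~\ref{thm:approx} are not occupancies of $\pi_b$. We do not know whether the powers of $H$ can be improved when $\mu=d_{\pi_b}$.

\appendix
\section{Proofs of Section~\ref{sec:rwl} (RWL)}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:id}}]
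At each state, $\E_{a\sim\pi_b(s)}[u(s,a)A^{\pi_u}(s,a)]=u(s,\pi_b)A^{\pi_u}(s,\pi_u)=0$. This gives the first identity. For the second, write $V=V^{\pi_u}$ and telescope:
\[
\E_{d_\pi}[A^{\pi_u}]=(1-\gamma)\E_\pi\sum_{t\ge0}\gamma^t\big(r_t+\gamma V(s_{t+1})-V(s_t)\big)=R_\pi-(1-\gamma)\E_{d_0}[V]=R_\pi-R_{\pi_u}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:red}}]
The last reward is the one at step $j\ge0$ with probability $(1-\gamma)\gamma^j$. Given $x_t=(s,a)$, the mean of $G$ is therefore $Q^{\pi_t}(s,a)/H$ if $c=1$ and $V^{\pi_t}(s)/H$ if $c=-1$. Hence
\[
\E_t[y_t\mid x_t]=A^{\pi_t}(x_t)/H\in[-1,1].
\]
Since $x_t\sim\mu$, Lemma~\ref{lem:id} gives $\E_t[y_tu_t(x_t)]=0$ and
\[
R_\pi-R_{\pi_t}=H\,\E_t[y_tw(x_t)]+\int A^{\pi_t}\,\mathrm d(d_\pi-w\mu).
\]
The integral is at most $H\,\err(w,\pi)$ in absolute value.
\end{proof}

Averaging Lemma~\ref{lem:red} over rounds gives
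\begin{equation}\label{eq:avg}
R_\pi-\E[R_{\hat\pi}]\le H\Big(\frac1n\E\sum_{t\le n}y_tw(x_t)+\err(w,\pi)\Big).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $(\sigma,\tilde x)$. Changing $y$ from $-1$ to $1$ raises the supremum in Eq.~\eqref{eq:pred} by an amount in $[0,2C]$. So the exact predictor, which we denote by $u_t^\circ$, and its Monte Carlo version both take values in $[0,C]$.

Let $F_0=n\Rad_n(\Wcal)$ and $F_t=\Gamma_t(x_t,y_t)$. Because $y_t\in\{-1,1\}$,
\[
F_t=\tfrac12\big(\Gamma_t(x_t,1)+\Gamma_t(x_t,-1)\big)+y_tu_t^\circ(x_t).
\]
The input $x_t$ has law $\mu$ and is independent of the past. The conditional mean of the first term is thus obtained by putting a fair sign and a fresh input in position $t$, and this is $F_{t-1}$. Using $\E_t[y_tu_t(x_t)]=0$ for the predictor $u_t$ actually played,
\[
\E[F_t-F_{t-1}]=\E\big[y_t\,(u_t^\circ-u_t)(x_t)\big].
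\]
This is zero for the exact predictor. For the Monte Carlo version, $u_t(x_t)$ is, given $x_t$ and the earlier rounds, an average of $M$ independent variables in $[0,C]$ with mean $u_t^\circ(x_t)$. The increment is then at most $C/(2\sqrt M)$.

Finally, $F_n=\sup_{w\in\Wcal}\sum_ty_tw(x_t)$, and by linearity this is also the supremum over $\conv(\Wcal)$. Sum the increments and apply Eq.~\eqref{eq:avg}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fin}}]
Let $K_t(w)=\prod_{i\le t}(1+\eta y_iw(x_i))$. It is positive because $\eta C\le1/2$. The sum $\sum_wK_t(w)$ has increments $\eta y_tu_t(x_t)$, so it is a martingale with mean $|\Wcal|$. By Markov's inequality, $\log K_n(w_\pi)\le\ell$ with probability at least $1-\delta/2$.

Put $z_t=\eta y_tw_\pi(x_t)$. Then $\E_t[z_t]=\eta(R_\pi-R_{\pi_t})/H$ by Lemma~\ref{lem:red}, and $\E_t[z_t^2]\le\eta^2C\,\E_\mu[w_\pi]=\eta^2C$. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. So
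\[
\E_t[(1+z_t)^{-1}]\le\exp(-\E_t[z_t]+2\eta^2C).
\]
It follows that $K_n(w_\pi)^{-1}\exp(\sum_t\E_t[z_t]-2n\eta^2C)$ has mean at most $1$. It is at most $e^\ell$ with probability at least $1-\delta/2$. On both events,
\[
\frac\eta H\sum_t(R_\pi-R_{\pi_t})\le2\ell+2n\eta^2C=4\ell .
\]
Multiply by $H/(n\eta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lin}}]
Write $\alpha_{t+1}=\alpha_t+\tilde y_t\phi(x_t)$, where $\tilde y_t=0$ when the update is skipped and $\tilde y_t=y_t$ otherwise. We claim that $\tilde y_t\langle\alpha_t,\phi(x_t)\rangle\le y_tu_t(x_t)$. If the inner product is nonnegative, the two sides are equal. Otherwise $\tilde y_t\ge0$ and $u_t(x_t)=0$. Expanding $\|\alpha_{t+1}\|^2$ and using Lemma~\ref{lem:red} now gives $\E\|\alpha_{n+1}\|^2\le n\E_\mu\|\phi\|^2$.

Let $w=\langle\alpha,\phi\rangle$, with negative part $w_-$. Since $0\le\tilde y_t-y_t\le1$,
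\[
\sum_ty_tw(x_t)\le\sum_t\tilde y_tw(x_t)+\sum_tw_-(x_t)=\langle\alpha,\alpha_{n+1}\rangle+\sum_tw_-(x_t).
\]
We have $\E_\mu[w_-]\le\err(w,\pi)$ because $d_\pi\ge0$. The bound follows from Cauchy--Schwarz and Eq.~\eqref{eq:avg}. For the last claim, let $n\to\infty$ and then let $w\to w_\pi$ in $L^1(\mu)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:plan}}]
Take $\pi_b$ to be the conditional law of the action under $\mu$, and arbitrary where this is undefined. On the support of $\mu$ we have $w_\pi=\langle\alpha,\phi\rangle$ and $\|\phi\|=Z$. Theorem~\ref{thm:lin} gives the first bound.

For the second, we may assume that the coordinates of $\psi$ are linearly independent. The theorem of \citet{lewis1978} for $L_1$ states that their span has a basis in which $\sum_{x:\psi(x)\ne0}\psi(x)\psi(x)^\top/\|\psi(x)\|$ is a multiple of the identity. Scale this matrix to $I/\sqrt d$. Taking traces gives $Z=\sqrt d$, and then $\E_\mu[\phi\phi^\top]=I$. Hence
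\[
\|\alpha\|^2=\E_\mu[w_\pi^2]\le\sqrt d\,\|\alpha\|\,\E_\mu[w_\pi]=\sqrt d\,\|\alpha\|,
\]
so $Z\|\alpha\|\le d$.
\end{proof}

\section{Proofs of Sections~\ref{sec:opt} and~\ref{sec:nec} (Lower Bounds)}
Throughout, $L=\lfloor H/4\rfloor$. Since $H\ge32$, we have $L\ge8$ and $H/5\le L\le H/4$. We often use $\gamma^j\ge1-j/H$. The policy $\pi_b$ is uniform. The states \good{} and \bad{} are absorbing, with rewards $1$ and $0$.

\subsection{Hiding part of the state}
We use a standard device \citep[see, e.g.,][]{foster2022,jia2024}. Start from an MDP in which some states have a visible part $o$ and a \emph{hidden part} $z\in[m]$. Let $\zeta:[mK]\to[m]$ take each value $K$ times. Replace these states by pairs $(o,\tau)$ with a \emph{tag} $\tau\in[mK]$, where $(o,\tau)$ behaves as $(o,\zeta(\tau))$. Whenever $d_0$, $\mu$ or a transition would produce $(o,z)$, draw $\tau$ uniformly from $\zeta^{-1}(z)$. For each $\zeta$ this is a fully observed finite MDP. Our function classes will not depend on $\zeta$.

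In the \emph{blind experiment}, the hidden parts evolve as before, but the learner is shown independent uniform tags.

\begin{lemma}\label{lem:hide}
Let $\zeta$ be uniformly random. The transcript of any adaptive experiment that sees at most $T$ tags is within total variation distance $T^2/K$ of its blind version.
\end{lemma}
\begin{proof}
Condition on the transcript and on all hidden parts so far, including the next one. Every map consistent with the previous tags gives them the same likelihood, so $\zeta$ is uniform among the consistent maps. The next tag repeats an earlier one with probability at most $T/K$. Otherwise it is uniform on the unseen tags, by symmetry. Both statements also hold for blind tags. We can therefore couple the experiments so that each step produces the same unseen tag in both, except with probability $T/K$.
\end{proof}

We measure the return of $\hat\pi$ by one further \emph{test episode}, whose normalized return lies in $[0,1]$. In each construction an episode contains at most $L+1$ tags, and the optimal return does not depend on $\zeta$. By taking $K$ large, it suffices to prove each bound with a fixed positive margin in the blind experiment, on average over a parameter $\theta$. We may assume that all episodes run until absorption, since this only adds information.

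\paragraph{The lock} Two constructions use layers $0,\dots,L$, with no reward, and numbers $p_0\le\dots\le p_L$. The layer is visible and increases by one at each step. At each layer $h<L$ one action is \emph{correct}. The hidden part is either \emph{on track}, with score $p_h$, or \emph{frozen} at some score. Ordinary episodes start on track at layer $0$. A correct action keeps the state on track, and a wrong action freezes the current score. At layer $L$, any action leads to \emph{success} with probability equal to the score, and otherwise to \emph{failure}. Combinations of layer and hidden part that never occur are treated as frozen. The \emph{run} of an episode is the number of consecutive correct actions with which it begins.

\subsection{Proof of Theorem~\ref{thm:rate}}
\paragraph{Construction} Use the lock with action set $[C]$, $\Delta=4\epsilon/L$ and $p_h=1/2+h\Delta\le3/4$. Success leads to \good{} and failure to \bad. At each layer the visible part includes a fresh uniform vector $v\in[C]^N$. Under $\theta\in[N]$, the correct action is $v_\theta$.

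Let $\pi_\theta$ play $v_\theta$ at layers $h<L$, and uniformly elsewhere. It is optimal from $d_0$. Its state occupancy does not depend on $\theta$, and we take it as the state marginal of $\mu$. The weight of $\pi_\theta$ is then $C\one\{a=v_\theta\}$ at layers $h<L$ and $1$ elsewhere. These $N$ functions form $\Wcal$.

Let $P_\theta$ be the law of the blind experiment. An episode that starts at layer $h$ and has run $\rho_\theta$ succeeds with probability $p_h+\Delta\rho_\theta$. Let $P_0$ be the law in which it succeeds with probability $p_h$. Given the past, an episode has the same law under all these measures until its outcome is drawn. Episodes that start in an absorbing state have $\rho_\theta=0$.

\paragraph{Runs are short until $\theta$ stands out} Let $\Lambda_t(\theta)$ be the likelihood ratio of $P_\theta$ to $P_0$ after $t$ episodes, and let $T_\theta=\min\{t:\Lambda_t(\theta)>\sqrt N\}$. Fix an episode $t\le n+1$ and put
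\[
q_\theta=N^{-1}\Lambda_{t-1}(\theta)\one\{T_\theta\ge t\}\le N^{-1/2},\qquad m_j=\sum_\theta q_\theta\one\{\rho_\theta\ge j\}.
\]
Then $\E_0[m_j]=N^{-1}\sum_\theta P_\theta(T_\theta\ge t,\ \rho_\theta\ge j)\le1$.

Condition on everything through the first $j$ actions of the episode. If the next state is not at a layer below $L$, then $m_{j+1}=0$. Otherwise let $v$ be its vector, and let $Y_a=\sum_{\theta:\rho_\theta\ge j}q_\theta\one\{v_\theta=a\}$. Each $Y_a$ has mean $m_j/C$, and their variances sum to at most $N^{-1/2}m_j$. Whatever the learner plays, $m_{j+1}\le\max_aY_a$. By Jensen's inequality,
\[
\E_0[m_{j+1}]\le\E_0[m_j]/C+N^{-1/4}\E_0[\sqrt{m_j}]\le\E_0[m_j]/C+N^{-1/4}.
\]
Since $C\ge2$ and $N^{-1/4}\le1/(CL^2)$, induction gives $\E_0[m_j]\le C^{-j}+2/(CL^2)$. Consequently
\begin{equation}\label{eq:runs}
\sum_{j=1}^L\E_0[m_j]\le2,\qquad\sum_{j=1}^L(2j-1)\E_0[m_j]\le\frac8C .
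\end{equation}
The second bound uses $\sum_{j\ge1}(2j-1)x^j=x(1+x)/(1-x)^2\le6x$ for $0\le x\le1/2$. The two sums in Eq.~\eqref{eq:runs} are the averages over $\theta$ of $\E_\theta[\rho_\theta\one\{T_\theta\ge t\}]$ and $\E_\theta[\rho_\theta^2\one\{T_\theta\ge t\}]$.

\paragraph{$\theta$ rarely stands out} The KL divergence of $\mathrm{Ber}(p_h+\Delta\rho)$ from $\mathrm{Ber}(p_h)$ is at most $\Delta^2\rho^2/(p_h(1-p_h))\le6\Delta^2\rho^2$. The chain rule, Eq.~\eqref{eq:runs} and $\Delta\le20\epsilon/H$ give
\[
\frac1N\sum_\theta\E_\theta[\log\Lambda_{T_\theta\wedge n}(\theta)]\le\frac{48n\Delta^2}C\le0.096\log N .
\]
The negative part of this logarithm has $P_\theta$-mean at most $1/e$, because $x\log(1/x)\le1/e$. On $\{T_\theta\le n\}$ the logarithm exceeds $\frac12\log N$. As $\log N\ge30$,
\[
\frac1N\sum_\theta P_\theta(T_\theta\le n)\le\frac{0.096\log N+1/e}{0.5\log N}\le\frac14 .
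\]

Now apply Eq.~\eqref{eq:runs} to the test episode. Its expected run, averaged over $\theta$, is at most $2+L/4\le L/2$. The average error is at least $\gamma^{L+1}\Delta L/2\ge\frac{23}{32}\cdot2\epsilon>\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}
We add decoy states that cancel the signal in the rollouts, in the spirit of the locks of \citet{krish2025} and \citet{li2026}.

\paragraph{Construction} Under $\theta\in\{0,1\}^L$, the correct action at layer $h$ is $\theta_h$. Only the layer is visible. Set
\[
\Delta=\tfrac12\min\{1/L,\ \beta/k\},\qquad p_h=1-\Delta\,(L-\max\{h,k\}).
\]
Since $k\le L/2$, we have $1/2\le p_0=\dots=p_k\le1-\Delta L/2$ and $p_L=1$.

Success leads through a corridor of $L$ states to \good. Failure leads to the root of a fully visible binary tree of depth $L$. There the action sequence $\theta$ leads to \good{} and every other sequence leads to \bad. Only \good{} gives reward, and ordinary episodes are absorbed at time $2L+1$.

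We add one more kind of hidden part. A \emph{decoy started at layer $h$} has score
\[
p_h-\frac{1-\beta}\beta\,(p_{h+j}-p_h)
\]
after $j$ consecutive correct actions. It freezes after a wrong action or after $k$ correct ones. Its score is at least $1/2-k\Delta/\beta\ge0$.

Let $\pi_\theta$ play $\theta_h$ at layer $h<L$ and at depth $h$ of the tree, and $0$ elsewhere. It reaches \good{} surely from every state from which \good{} can be reached, so it is optimal. At layer $h$ we have $Q^*=H\gamma^{2L+1-h}$, whatever the hidden part and the action. Thus $\pi_\theta$ and $Q^*$ are determined by $\theta$, which defines $\Pi$ and $\Qcal$.

From $d_0$, the policy $\pi_\theta$ stays on track and never enters the tree. Its state occupancy does not depend on $\theta$. To obtain the state marginal of $\mu$, take this occupancy and, at each layer $h<L$, move a fraction $\beta$ of the mass to the decoy started at $h$. Then $w_{\pi_\theta}\le2/(1-\beta)\le4$. Let $\Wcal$ consist of the functions $w^\theta=2\cdot\one\{a=\pi_\theta(s)\}$. They satisfy $\err(w^\theta,\pi_\theta)\le2\beta$.

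\paragraph{Analysis} In the blind experiment, the actions in the lock are independent of whether the takeover began at a decoy. A takeover from layer $h$ with run $\rho\le k$ therefore succeeds with probability
\[
(1-\beta)p_{h+\rho}+\beta p_h-(1-\beta)(p_{h+\rho}-p_h)=p_h .
\]
An ordinary episode with run $\rho\le k$ succeeds with probability $p_\rho=p_0$.

Let $P_0$ be the law in which an episode from layer $h$ succeeds with probability $p_h$ and the tree always leads to \bad. Say that a transcript, including the test episode, \emph{avoids} $\theta$ if no episode has run greater than $k$ or plays $\theta$ in the tree. Such a transcript has the same probability under $P_\theta$ and $P_0$. For a fixed transcript, the fraction of $\theta$ that it fails to avoid is at most
\[
(n+1)(2^{-k-1}+2^{-L})\le(n+1)2^{-k}\le1/2 .
\]
Under $P_0$ the test episode ends in \bad{} with probability $1-p_0\ge\Delta L/2$. Averaged over $\theta$, it does so under $P_\theta$ with probability at least $\Delta L/4$. The average error is at least
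\[
\gamma^{2L+1}\frac{\Delta L}4\ge\frac{15}{32}\cdot\frac1{40}\min\{1,H\beta/k\}>\frac1{100}\min\{1,H\beta/k\}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:off}}
\paragraph{Part (a)} Use the preceding construction without decoys, with $k=\lfloor H/10\rfloor$ and $\Delta=1/(2L)$. Now $w^\theta$ is exactly the weight of $\pi_\theta$. In the blind experiment, a logged transition from layer $h<L$ shows only a move to layer $h+1$. One from layer $L$ shows a move to the corridor. The remaining ones lie in the corridor or in \good. So the logs do not depend on $\theta$. Since $n\le e^{H/40}/50<2^{k-1}$, the analysis of ordinary episodes applies unchanged. The average error is at least $\gamma^{2L+1}/8>1/100$.

\paragraph{Part (b)} Let $\theta=(i,b)\in\{0,1\}^2$. At the initial state, the action chooses lane $0$ or lane $1$. A lane has $L$ layers, visited at times $1,\dots,L$. The lane and layer are visible, and the hidden part is a counter in $\{0,\dots,L\}$ that starts at $0$. In lane $i$ the counter never changes. In the other lane it increases by one, up to $L$, whenever action $1$ is played.

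After the last action in a lane, the agent moves to a \emph{gate} state if the counter exceeds $3L/4$, and to \good{} otherwise. At the gate, action $b$ leads to \good{} and the other action leads to \bad. The reward is $0$ for action $0$ in a lane and in \bad, and is $1$ everywhere else.

Every state except \bad{} has optimal value $H$, so $Q^*$ depends only on $b$. Let $\pi_\theta$ choose lane $i$, play $b$ at the gate, and play $1$ elsewhere. It is optimal, with return $1$. Relative to $\mu=d_{\pi_b}$, its weight is
\[
2\cdot\one\{a=i\}\text{ at the initial state},\qquad4\cdot\one\{a=1\}\text{ in lane }i,\qquad2\kappa\cdot\one\{a=1\}\text{ in \good},
\]
and $0$ elsewhere. Here $\kappa=\gamma^{L+1}/\mu(\good)\le2$ is the same in all instances. So each of the three classes needs at most four members.

By Hoeffding's inequality, a logged trajectory reaches the gate with probability at most $e^{-L/8}\le e^{-H/40}$. Hence the blind data can be coupled, except with probability $1/50$, with data in which both lanes always end in \good. The latter data do not depend on $\theta$.

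Consider a policy learned from such data, and let $\theta$ be uniform. In the test episode, its choice of lane and its actions in the lane are independent of $\theta$. If it plays $1$ at most $3L/4$ times in the lane, it loses at least $(1-\gamma)\gamma^LL/4\ge3/80$. Otherwise it reaches the gate with probability $1/2$, and there plays the wrong action with probability $1/2$. It then loses at least $\gamma^{L+2}/4\ge1/8$ in expectation. The average error is therefore at least $3/80-1/50>1/100$. \qed

\end{document}
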